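# ACUTE SIMPLICES AND THE PSEUDO-POLYNOMIAL COMPLEXITY OF CONCAVE PRODUCTION-TRANSPORTATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how the time needed to solve a concave production-transportation problem with $k$ factories and many warehouses depends on the total output $\delta$. Up to scaling, the production cost is a fixed continuous semialgebraic function. Assuming the Strong Exponential Time Hypothesis (SETH), we determine the best exponent of $\delta$ for every such cost when $k=3$. It is two if the triangle of feasible productions is somewhere acute in the metric given by the Hessian of the cost, zero if the cost is piecewise affine, and one otherwise. Under the same hypothesis, the exponent is $k-1$ for separable strictly concave costs, and each integer from $1$ to $k-1$ is the exponent on an open set of quadratic costs of full rank. For $k=4$ we find the exponent of every strictly concave quadratic cost in general position. The algorithms do not depend on SETH.

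## 1. Introduction

Concave minimization over a polytope is NP-hard even when the nonconvexity lies in one direction [12]. On networks, however, a small number of nonlinear variables can be a real advantage. Tuy et al. [15] gave a strongly polynomial algorithm for the production-transportation problem whose only sources are a fixed number $k$ of factories.

Kuno [9] admitted any number of warehouses beside three factories. He showed that the transportation cost is affine on lattice polygons whose sides are parallel to those of the triangle of feasible productions. Visiting their vertices solves the problem in $\delta^2$ times a polynomial number of operations, where $\delta$ is the total output. For $k$ factories, enumeration gives the factor $\delta^{k-1}$. More than twenty years later, Del Pia [4, Section 2] reported that the best known exact methods for totally unimodular problems with a few concave quadratic terms were still comparable to enumeration. He asked whether a polynomial algorithm exists, even on networks.

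Since $\delta$ is written in binary, its exponent governs the running time. We show that the best exponent is not determined by the rank of the cost. It depends on the shape of the production simplex when lengths are measured by the negative Hessian of the cost. For three factories and a fixed continuous semialgebraic cost, the answer is complete:

- If the triangle is acute at some point, the exponent two of [9] is optimal under SETH. This covers the square-root cost used in [9, Example 4.1].
- If it is nowhere acute, $O(\delta\log\delta)$ Hitchcock problems suffice. The exponent one is then optimal under SETH, unless the cost is piecewise affine.

The reason is that a transportation cost can follow the curvature of an acute production cost closely, so that the two almost cancel on a whole region. We hide a satisfiability problem in the remainder. The main difficulty is to keep all supplies integral while encoding almost $(k-1)\log_2\delta$ Boolean variables. Without acuteness such a cancellation is either impossible or harmless.

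Our construction starts from Zadeh's doubling network [16]. Disser and Skutella [5] used a version of it with linearly growing marginal cost to prove hardness results for one-parameter flows; theirs is the closest earlier construction that we know. Encoding formulas by sparse trigonometric polynomials goes back at least to Plaisted [13].

In Section 2, we formulate the problem and state the results. In Section 3, we develop two algorithms. Section 4 constructs the networks needed for the lower bound, which is proved in Section 5. In Section 6, we match the upper and lower bounds.

## 2. Formulation of the problem

There are $m$ sources and $n$ markets. Sources $1,\dots,k$ are factories, and source $i>k$ is a warehouse holding $a_i$ units. The problem is

$$
[\mathrm P]\quad\left|\begin{array}{ll}
\text{minimize}&\displaystyle\sum_{i=1}^m\sum_{j=1}^n c_{ij}x_{ij}+g(y)\\
\text{subject to}&\displaystyle\sum_{j=1}^n x_{ij}=\begin{cases}y_i,&i\le k,\\ a_i,&i>k,\end{cases}\\
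&\displaystyle\sum_{i=1}^m x_{ij}=b_j\quad(j=1,\dots,n),\qquad x\ge0,
\end{array}\right.
$$

where $a_i,b_j,c_{ij}$ are positive integers and $\delta=\sum_j b_j-\sum_{i>k}a_i>0$. Let $\Delta_1=\{u\in\mathbf R^k\mid u\ge0,\ \sum u_i=1\}$ and $\Delta=\delta\Delta_1$. We assume that

$$g(y)=K\gamma(y/\delta),\tag{2.1}$$

where the positive integer $K$ belongs to the input. The number $k\ge2$ and the function $\gamma:\Delta_1\to\mathbf R$ are fixed, and implied constants may depend on them.

Throughout the paper, $\gamma$ is continuous, concave and semialgebraic over the rationals. Concave polynomials, sums of rational powers such as $\sum10^i\sqrt{u_i}$, and minima of such functions are examples.

We use standard facts on semialgebraic sets [3]. By quantifier elimination, objective values at rational points can be compared exactly in polynomial time. Also, $\gamma$ is $C^\infty$ on a dense open semialgebraic subset of the relative interior of $\Delta_1$. We fix such a subset, defined over the rationals, and call its points *regular*. The derivatives of $\gamma$ at a rational regular point are algebraic numbers.

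### 2.1. The master problem and its exponent

Fixing $y\in\Delta$ in [P] gives a Hitchcock problem, whose optimal value we denote by $f(y)$. Thus [P] amounts to minimizing $\Phi=f+g$ on $\Delta$. Let $\Phi^*$ be the minimum. The feasible polytope of [P] is integral, so $\Phi^*$ is attained at an integral point.

The *exponent* $\rho(\gamma)$ is the infimum of the numbers $a\ge0$ such that [P] can be solved in time $\delta^a$ times a polynomial in the input length. Enumeration gives $\rho(\gamma)\le k-1$.

SETH [8] asserts that for every $\varepsilon>0$ there is a $q$ such that satisfiability of $q$-CNF formulas in $\nu$ variables cannot be decided in time $2^{(1-\varepsilon)\nu}\nu^{O(1)}$.

### 2.2. The shape of the simplex

Let $V=\{z\in\mathbf R^k\mid\sum z_i=0\}$. We call the vectors $\mathbf e_i-\mathbf e_j$, $i\ne j$, the *edges*. At a regular point,

$$H(u)=-\nabla^2\gamma(u)$$

is a positive semidefinite operator on $V$.

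Every symmetric operator $L$ on $V$ has unique *weights* $w_{ij}=w_{ji}$ such that

$$\langle p,Lp\rangle=\sum_{i<j}w_{ij}(p_i-p_j)^2,\qquad p\in V.$$

We call $L$ a *positive Laplacian* if all its weights are positive. We call $H$ *acute* if it is the inverse of a positive Laplacian. This is an open condition.

The name has the following meaning. If $H$ is positive definite, measure angles by $\langle z,Hz'\rangle$. The dihedral angle of $\Delta_1$ between the facets $u_i=0$ and $u_j=0$ is then acute, right or obtuse according as the weight $w_{ij}$ of $H^{-1}$ is positive, zero or negative [7].

If $\langle z,Hz\rangle=\sum\sigma_iz_i^2$ with all $\sigma_i>0$, then $H$ is acute, because $H^{-1}$ has the weights $(\sigma_i\sigma_j\sum_l\sigma_l^{-1})^{-1}$. When $k=3$, every quadratic form on $V$ equals $\sum\sigma_lz_l^2$ with

$$\sigma_l=\langle\mathbf e_i-\mathbf e_l,H(\mathbf e_j-\mathbf e_l)\rangle,\qquad\{i,j,l\}=\{1,2,3\},\tag{2.2}$$

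and $H$ is acute exactly when these three numbers are positive.

Finally, we call $H$ *aligned* if one edge can be chosen from each pair $\pm(\mathbf e_i-\mathbf e_j)$ so that $\langle b,Hb'\rangle>0$ for all chosen $b,b'$.

### 2.3. Main results

**Theorem 2.1.** *Let $k=3$.*

(a) *If $\gamma$ is piecewise affine, [P] can be solved in polynomial time.*

(b) *If $\gamma$ is not piecewise affine and $H(u)$ is acute at no regular point, then [P] can be solved through $O(\delta\log\delta)$ Hitchcock problems. Under SETH, $\rho(\gamma)=1$.*

(c) *If $H(u)$ is acute at some regular point, then $\rho(\gamma)=2$ under SETH.*

**Theorem 2.2.** *Assume SETH and let $k\ge3$.*

(a) *If $H(u)$ is acute at some regular point, then $\rho(\gamma)=k-1$. This holds whenever $\gamma(u)=\sum\gamma_i(u_i)$ with strictly concave semialgebraic $\gamma_i$.*

(b) *Let $\gamma$ be a strictly concave quadratic in general position, meaning that no dihedral angle is right and no two edges are perpendicular with respect to $H$. Then $\rho(\gamma)=k-1$ if $H$ is acute, $\rho(\gamma)=1$ if $H$ is aligned, and $2\le\rho(\gamma)\le k-2$ otherwise. In particular, this determines $\rho(\gamma)$ when $k=4$.*

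(c) *For each $d\in\{1,\dots,k-1\}$ there is a nonempty open set of positive definite operators on $V$ such that $\rho(\gamma)=d$ for every rational quadratic $\gamma$ with $H$ in that set.*

## 3. Algorithms for costs that are not acute

### 3.1. An exchange inequality

A *routing* of $z\in V$ is a nonnegative $k\times k$ matrix $t$ with row sums $\max\{z_i,0\}$ and column sums $\max\{-z_j,0\}$. Then $z=\sum t_{ij}(\mathbf e_i-\mathbf e_j)$. A *part* of $t$ is a vector

$$v=\sum\lambda_{ij}t_{ij}(\mathbf e_i-\mathbf e_j),\qquad0\le\lambda_{ij}\le1.$$

The next lemma is a form of the well-known M-convexity of $f$ [10].

**Lemma 3.1.** *For $y,y'\in\Delta$ there is a routing of $z=y'-y$ such that every part $v$ of it satisfies $y+v,\ y'-v\in\Delta$ and*

$$f(y+v)+f(y'-v)\le f(y)+f(y').\tag{3.1}$$

*Proof.* Let $x,x'$ be optimal shipments for $y,y'$. Decompose $x'-x$ into flows on cycles and paths that agree with it in sign on every arc [2]. The paths lead from factories with $z_i>0$ to factories with $z_j<0$. Let $t_{ij}$ be the amount carried from $i$ to $j$.

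Multiply the path flows from $i$ to $j$ by $\lambda_{ij}$, and let $\xi$ be the sum of all the resulting flows. Each component of $x+\xi$ and of $x'-\xi$ lies between the corresponding components of $x$ and $x'$. These shipments are therefore feasible for $y+v$ and $y'-v$, and their costs add up to $f(y)+f(y')$. □

If $g$ is $C^2$ on the parallelogram with vertices $y,y+v,y',y'-v$, we also have

$$
g(y+v)+g(y'-v)-g(y)-g(y')=\frac K{\delta^2}\langle v,\bar H(z-v)\rangle,\tag{3.2}
$$

where $\bar H$ is the average of $H((y+\alpha v+\beta(z-v))/\delta)$ over $0\le\alpha,\beta\le1$.

### 3.2. Three factories

Suppose $k=3$ and $H(u)$ is acute at no regular point. Define $\sigma_l(u)$ by (2.2). Let $\Gamma$ consist of the nonregular points of $\Delta_1$, which include its boundary, and the boundaries of the three sets $\{u\text{ regular}\mid\sigma_l(u)>0\}$. This is a compact semialgebraic set of dimension at most one. Hence it is a finite union of points and arcs of finite length.

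We work in the plane $y_1+y_2+y_3=\delta$. For an integral point $y$ and a power of two $r$, put

$$B(y,r)=\{y'\mid y_i\le y_i'\le y_i+r,\ i=1,2\},\qquad N(y,r)=\{y'\mid\|y'-y\|_\infty\le4r\}.$$

For $\{i,j,l\}=\{1,2,3\}$, the parallelogram

$$\Pi_l(y,r)=\{y+\alpha(\mathbf e_i-\mathbf e_l)+\beta(\mathbf e_j-\mathbf e_l)\mid|\alpha|,|\beta|\le2r\}$$

contains $B(y,r)$ and is contained in $N(y,r)$.

We call the following procedure with $y=(0,0,\delta)$ and the least power of two $r\ge\delta$. The output is the best point evaluated.

> **procedure** SEARCH$(y,r)$;
> **begin**
>  **if** $N(y,r)\cap\delta\Gamma=\emptyset$ **then begin**
>   **if** $y\in\Delta$ **then** choose $l$ with $\sigma_l(y/\delta)\le0$, and minimize $\Phi$ on the integral points of $\Pi_l(y,r)$ by matrix searching
>  **end**
>  **else if** $r=1$ **then** evaluate $\Phi$ at the corners of $B(y,1)$ that lie in $\Delta$
>  **else** call SEARCH for the four quarters of $B(y,r)$
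> **end**;

**Theorem 3.2.** *If $k=3$ and $H(u)$ is acute at no regular point, SEARCH solves [P] with $O(\delta\log\delta)$ evaluations of $\Phi$ and $O(\delta\log\delta)$ other steps, each taking polynomial time.*

*Proof.* If $N(y,r)$ misses $\delta\Gamma$, it is either disjoint from $\Delta$ or contained in it. In the second case, $\sigma_l\le0$ throughout $\delta^{-1}N(y,r)$ by connectedness.

Put $b=\mathbf e_i-\mathbf e_l$ and $b'=\mathbf e_j-\mathbf e_l$. The vector $b+b'$ has only one routing, and $b$ is a part of it. By (3.1) and (3.2),

$$\Phi(y'+b)+\Phi(y'+b')\le\Phi(y')+\Phi(y'+b+b')$$

whenever these four points lie in $\Pi_l(y,r)$. Thus the values of $\Phi$ at the integral points of $\Pi_l(y,r)$ form a Monge matrix once the order of the columns is reversed. The algorithm of [1] finds all row minima of this matrix from $O(r)$ entries. Every integral point of $\Delta$ is accounted for, so the output is optimal.

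Since $\Gamma$ has finite length and finitely many components, only $O(\delta/r)$ calls with side $r$ have $N(y,r)\cap\delta\Gamma\ne\emptyset$. There are consequently $O(\delta/r)$ calls with side $r$ in all, and they use $O(\delta)$ evaluations. The side takes $O(\log\delta)$ values. Each test in the procedure is a fixed semialgebraic condition on $(y,r,\delta)$. □

### 3.3. More factories

We call a nonzero $z\in V$ *forbidden* for $H$ if

$$\chi(H,z):=\max_t\min_v\langle v,H(z-v)\rangle<0,$$

where $t$ ranges over the routings of $z$ and $v$ over the parts of $t$.

The inner minimum is continuous in $(H,t)$. The set of routings is locally bounded in $z$ and has a closed graph. Hence $\chi$ is upper semicontinuous. Moreover, $\chi(H,\alpha z)=\alpha^2\chi(H,z)$ for real $\alpha$.

Our second algorithm is an ordinary branch-and-bound method. As usual (see e.g. [6]), its analysis counts the boxes that contain nearly optimal points.

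**Theorem 3.3.** *Let $\gamma$ be $C^2$ on all of $\Delta_1$, and let $1\le d\le k-1$. Suppose that for every $u\in\Delta_1$ there is a subspace $W_u$ of codimension $d$ in $V$ whose nonzero vectors are all forbidden for $H(u)$. Then [P] can be solved through $O(\delta^d)$ linear minimum cost flow problems, and $\rho(\gamma)\le d$.*

*Proof.* We use dyadic cubes in the coordinates $y_1,\dots,y_{k-1}$, starting from $[0,r]^{k-1}$ with $\delta\le r<2\delta$. Let $B$ be a cube of side $r$ that meets $\Delta$. Rounding a tangent plane gives a rational affine function $\ell_B$ with

$$|g-\ell_B|\le\varepsilon_r:=CK\delta^{-2}r^2\quad\text{on }B\cap\Delta,$$

where $C$ depends only on $\gamma$. Computing $\beta_B=\min_{B\cap\Delta}(f+\ell_B)$ is a linear minimum cost flow problem.

Among the current cubes of side $r$, keep those with $\beta_B\le\min_{B'}\beta_{B'}+2\varepsilon_r$, and subdivide them. When $r=1$, evaluate $\Phi$ at their feasible corners instead. By induction, a cube containing a given integral optimum is always kept. Each kept cube therefore meets

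$$Y_r=\{y\in\Delta\mid\Phi(y)\le\Phi^*+4\varepsilon_r\}.$$

It remains to count these cubes. Fix $u$. By upper semicontinuity and compactness, there is $c\in(0,1)$ such that $\chi(H(u),z)\le-2c|z|^2$ whenever $\operatorname{dist}(z,W_u)\le c|z|$. Parts of routings of $z$ have length $O(|z|)$. Thus, for a small enough neighbourhood $U$ of $u$, (3.1) and (3.2) give

$$2\Phi^*\le\Phi(y)+\Phi(y')-cK\delta^{-2}|z|^2$$

for all $y,y'\in\Delta\cap\delta U$ whose difference $z$ satisfies $\operatorname{dist}(z,W_u)\le c|z|$.

The difference $z$ of any two points of $Y_r\cap\delta U$ therefore satisfies $|z|=O(r+\operatorname{dist}(z,W_u))$. Project $\Delta$ orthogonally along $W_u$, and cover the image by $O((\delta/r)^d)$ sets of diameter $r$. The points of $Y_r\cap\delta U$ above each of these sets form a set of diameter $O(r)$.

Finitely many neighbourhoods $U$ cover $\Delta_1$. Hence $O((\delta/r)^d)$ cubes of side $r$ are kept. Summing over $r$ completes the proof. □

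## 4. Construction of networks

In this section a *network* is a directed graph with distinguished nodes, called *ports*, and a convex cost on each arc. Flows may be negative. Its *value function* gives the least cost of a flow with prescribed net outflows at the ports and conservation elsewhere.

A network is *linear* if each arc has an affine cost and its flow is confined to a nondegenerate bounded interval with integral ends. With two ports, the value function depends on one variable, and connection in series adds value functions.

### 4.1. Networks with two ports

Let $X\ge2$ be a power of two. A *subcube* is a set of integers $j\in[-X,X)$ obtained by prescribing some binary digits of $j+X$. For a subcube $J$, put

$$\varphi_J(x)=\sum_{j\in J}(j-x)_+,\qquad\text{where }x_+=\max\{x,0\}.$$

The following construction adapts the doubling step of [16, 5].

**Lemma 4.1.** *There is a linear network with $O(\log X)$ arcs and bounds in $[-4X,4X]$ whose value function is $\varphi_J$ on $[-3X,X]$ and $+\infty$ elsewhere.*

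*Proof.* For $J=\{j\}$, take two parallel arcs. One has interval $[-4X,0]$ and cost $-x$; the other has interval $[j,X]$ and cost zero. Put an arc with interval $[-3X,X]$ and cost zero in series with them.

Otherwise, splitting at the highest free digit gives $J=J'\cup J''$ with $\alpha:=\max J'<\beta:=\min J''$. The reflection $j\mapsto\alpha+\beta-j$ maps $J'$ onto $J''$. Let $s',t'$ be the ports of the network for $J'$. Add new ports $s,t$ and four arcs of cost zero with the intervals

$$(s,s'):[-4X,\alpha],\qquad(t',t):[-4X,\beta],\qquad(s,t'),\ (s',t):[0,4X].$$

Suppose $x\in[-3X,X]$ units pass from $s$ to $t$, and $\xi$ units pass through the old network from $s'$ to $t'$. Conservation gives

$$x-\xi=x_{st'}+x_{s't}\ge0,\qquad\xi\le x_{ss'}\le\alpha,\qquad x+\xi=x_{ss'}+x_{t't}\le\alpha+\beta.$$

Thus $\xi\le\xi_0:=\min\{x,\alpha,\alpha+\beta-x\}$, and $\xi_0\in[-3X,X]$. Equality is attained with $x_{ss'}=\min\{x,\alpha\}$ and $x_{t't}=\min\{x,\beta\}$.

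The function $\varphi_{J'}$ is nonincreasing and vanishes on $[\alpha,\infty)$. The least cost is therefore

$$\varphi_{J'}(\xi_0)=\varphi_{J'}(x)+\varphi_{J'}(\alpha+\beta-x)=\varphi_{J'}(x)+\sum_{j\in J''}(x-j)_+.$$

A series arc with interval $[-3X,X]$ and cost $\sum_{j\in J''}(j-x)$ turns this into $\varphi_J(x)$. □

**Lemma 4.2.** *Fix $\eta\in(0,1)$ and positive constants $c,C_0,C_1,\dots$. Let $\kappa>0$. Let $h$ be a $C^\infty$ function on $\mathbf R$ such that $h''$ has a period $P\in\{2^j\mid j\in\mathbf Z\}$ and*

$$\kappa h''\ge c,\qquad|\kappa h^{(2+i)}|\le C_iP^{-i}\quad(i\ge0).\tag{4.1}$$

*For all large $X$, there is a linear network with $O(X^\eta)$ arcs and bounds in $[-4X,4X]$ whose value function is $h+O(1/\kappa)$ on $[-X,X]$ and $+\infty$ elsewhere. The threshold for $X$ and the implied constants depend only on the fixed constants.*

*Proof.* Put

$$\mu(x)=h(x+1)-2h(x)+h(x-1)=\int_{-1}^1(1-|s|)h''(x+s)\,ds.$$

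This function has period $P$, and it satisfies $\kappa\mu\ge c$ and $|\kappa\mu^{(i)}|\le C_iP^{-i}$. The piecewise linear interpolant of $h$ at the integers differs from $h$ by $O(1/\kappa)$. On $[-X,X]$ it is an affine function plus

$$\sum_{j=-X}^{X-1}\mu(j)(j-x)_+.\tag{4.2}$$

We shall approximate $\mu$ by a nonnegative combination of indicators of subcubes.

Choose a power of two $\Lambda\in[X^{\eta/2},2X^{\eta/2})$. Put $N=\lceil4/\eta\rceil$ and $P'=\max\{\Lambda,\min\{P,2X\}\}$. Write

$$j+X=\alpha P'+\beta P'/\Lambda+s,\qquad0\le\beta<\Lambda,\quad0\le s<P'/\Lambda,$$

with integers $\alpha,\beta,s$. Then $s\le P/\Lambda$. Also, $\mu(j)$ does not depend on $\alpha$, because either $P'$ is a multiple of $P$ or $\alpha=0$.

For each $\beta$, replace $\mu(j)$ by its Taylor polynomial of degree $N-1$ in $s$. The error is $O(\Lambda^{-N}/\kappa)=O(X^{-2}/\kappa)$. Expand this polynomial in the binary digits $s_i$ of $s$. There are $O(\log^NX)$ monomials. The constant term is at least $c/\kappa$, and the absolute values of the other coefficients sum to $O(1/(\kappa\Lambda))$.

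Remove the negative coefficients by the identity

$$-s_{i_1}\cdots s_{i_p}=-1+\sum_{l=1}^ps_{i_1}\cdots s_{i_{l-1}}(1-s_{i_l}).$$

For large $X$ the constant term stays positive. Each resulting term, restricted to the given $\beta$, is a nonnegative multiple of the indicator of a subcube.

We have thus approximated (4.2), within $O(1/\kappa)$, by a nonnegative combination of $O(\Lambda\log^NX)$ functions $\varphi_J$. Connect their networks in series, with costs scaled accordingly. Add an arc with interval $[-X,X]$ for the affine part. □

### 4.2. Networks with $k$ ports

A value function $\varphi$ is now defined on $V$, and $\varphi^*$ denotes its convex conjugate on $V$. If all arc costs $h_{ij}$ are finite and strongly convex, network duality [14] gives

$$\varphi^*(p)=\min_\pi\sum_{(i,j)}h_{ij}^*(\pi_i-\pi_j),\tag{4.3}$$

where the node potentials $\pi$ equal $p$ at the ports. In particular, joining networks at their ports adds the conjugates of their value functions.

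**Lemma 4.3.** *Let $\xi\in V\setminus\{0\}$ and $c,\theta\in\mathbf R$. Put $\omega=k|\xi|$ and $a=\xi/\omega$. Suppose that $\kappa\ge2|c|\omega^2$ and that $2\pi\kappa/\omega$ is an integral power of two. Then there is a network with $2k+1$ arcs such that*

$$\varphi^*(p)=\frac{4\kappa}k|p|^2-\frac\kappa2\langle a,p\rangle^2+c\cos(\langle\xi,p\rangle+\theta).\tag{4.4}$$

*Its arc costs satisfy the hypotheses of Lemma 4.2 with constants depending only on $k$. One of them has its minimum at a point of absolute value at most $2|c|\omega$, and the others have their minima at zero.*

*Proof.* Put

$$\psi(t)=\frac\kappa2t^2+c\cos(\omega t+\theta),\qquad h(x)=\psi^*(x)-\frac{x^2}{4\kappa}.$$

Let $\beta=c\omega^2/\kappa$, so that $|\beta|\le1/2$. If $x=\psi'(t)$ and $\tau=\omega t+\theta$, then

$$\frac{\omega x}\kappa+\theta=\tau-\beta\sin\tau,\qquad\kappa h''(x)=\frac1{1-\beta\cos\tau}-\frac12\ge\frac16.\tag{4.5}$$

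The inverse of $\tau\mapsto\tau-\beta\sin\tau$ commutes with translation by $2\pi$, and each of its derivatives is bounded uniformly in $\beta$. Hence $h''$ has period $P=2\pi\kappa/\omega$ and (4.1) holds. At the minimum of $h$ we have $x=2\kappa t$ as well as $x=\kappa t-c\omega\sin\tau$, so $|x|\le2|c|\omega$.

Take two new nodes $+$ and $-$, joined by an arc $(+,-)$ of cost $h$. Join port $i$ to node $\pm$ by an arc of cost $x^2/(2w_i^\pm)$, where

$$w_i^\pm=\kappa(4/k\pm2a_i)\in[2\kappa/k,\,6\kappa/k].$$

These quadratic costs satisfy (4.1) with $P=1$.

Let $t=\langle a,p\rangle$. Since $\sum p_i=\sum a_i=0$, the sum in (4.3) equals

$$\frac{4\kappa}k|p|^2-\kappa t^2+2\kappa\Big(\pi_+-\frac t2\Big)^2+2\kappa\Big(\pi_-+\frac t2\Big)^2+h^*(\pi_+-\pi_-).$$

The minimum of the last three terms is

$$\min_s\{\kappa(s-t)^2+h^*(s)\}=\big(h+x^2/(4\kappa)\big)^*(t)=\psi(t).$$

This proves (4.4). □

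A *trigonometric sum* is an expression $T(p)=c_0+\sum_lc_l\cos(\langle\xi_l,p\rangle+\theta_l)$ with finitely many terms and all $\xi_l\ne0$. We put $\|T\|_i=\sum_l|c_l||\xi_l|^i$ for $i=1,2$. These numbers bound the norms of the gradient and the Hessian of $T$.

**Lemma 4.4.** *Fix $\eta\in(0,1)$ and a positive Laplacian $L$ with least eigenvalue $\lambda$. There is $\vartheta\in(0,\lambda/2]$ with the following property. Let $\delta$ be large, and let $T$ have at most $M$ terms, with $\|T\|_1\le\delta$ and $\|T\|_2\le\vartheta$. Put $F(p)=\frac12\langle p,Lp\rangle+T(p)$. Then there is a linear network with $O(M\delta^\eta)$ arcs and bounds $O(\delta)$ whose value function satisfies*

$$\varphi(z)=F^*(z)+O(M^2),\qquad z\in V,\ |z|\le\delta.$$

*Proof.* For the $l$th term put $\kappa_l^0=2k^2|c_l||\xi_l|^2+\vartheta/M$. Choose $\kappa_l\in[\kappa_l^0,3\kappa_l^0]$ so that Lemma 4.3 applies, and join the resulting networks at their ports.

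We have $\sum\kappa_l=O(\vartheta)$. Subtract the quadratic parts of all the functions (4.4) from $\frac12\langle p,Lp\rangle$. For small $\vartheta$, what remains is $\frac12\sum_{i<j}w'_{ij}(p_i-p_j)^2$, with each $w'_{ij}$ within a factor two of the corresponding weight of $L$. Add an arc of cost $x^2/(2w'_{ij})$ between ports $i$ and $j$, and subtract $c_0$ from one arc cost. This network has $O(M)$ arcs and value function exactly $F^*$.

Let $x$ be its optimal flow for $z$, and let $x^0$ be the vector of minimizers of the individual arc costs. Then $\|x^0\|_1\le2k\|T\|_1\le2k\delta$. A sign-conforming decomposition of $x-x^0$ contains no cycle, since cancelling a cycle would lower the cost. Therefore

$$\|x\|_\infty\le\|z\|_1+2\|x^0\|_1\le5k\delta.$$

Let $X$ be the least power of two not below $5k\delta$. Replace each arc by the network of Lemma 4.2. The flow $x$ stays feasible. Since $\kappa_l\ge\vartheta/M$, the cost of each replaced arc changes by $O(M)$ throughout $[-X,X]$. □

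## 5. A lower bound on the exponent

For a positive semidefinite $H$, define its *index* by

$$\iota(H)=\max\{\dim\ker Q\mid Q\text{ is positive semidefinite on }V,\ H+Q\text{ is acute}\}.$$

Thus $\iota(H)$ is the largest number of dimensions that can be left unchanged while the simplex is stretched into an acute one.

### 5.1. Encoding a formula

**Lemma 5.1.** *Fix positive integers $d,b,q$, and put $B=2^{b+2}$. Given a $q$-CNF formula in $\nu$ variables, put $s=\lceil\nu/(db)\rceil$. There is an explicit trigonometric sum $S$ on $\mathbf R^d$ whose number of terms and norms $\|S\|_1,\|S\|_2$ are polynomially bounded in $\nu$, such that:*

(a) *if the formula is unsatisfiable, $S\ge2$ everywhere;*

(b) *if it is satisfiable, $S(t)\le1$ for some $t\in[0,B^s]^d$.*

*Proof.* Divide the variables into blocks $(i,j)$, $i\le d$, $j\le s$, of at most $b$ variables each. Pad each block to $b$ variables. Label the intervals $[4a/B,4(a+1)/B)$, $0\le a<2^b$, of $\mathbf R/\mathbf Z$ by the assignments to a block.

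Let $m_0=O(\nu^q)$ be the number of distinct clauses, and put $D=2^qB^2m_0$. For a literal $\ell$, take the indicator of the union of the intervals in which $\ell$ is false. Let $v_\ell$ be its Fejér mean of degree $D$. Then $0\le v_\ell\le1$ and $v_\ell+v_{\neg\ell}=1$. The Fejér kernel is at most $1/(4Dx^2)$ for $|x|\le1/2$. Hence $v_\ell\le B^2/(4D)$ at points whose distance from those intervals is at least $1/B$.

Writing $(i(\ell),j(\ell))$ for the block of $\ell$, put

$$S(t)=2^{q+1}\sum_{\text{clauses }C}\ \prod_{\ell\in C}v_\ell\big(t_{i(\ell)}/B^{j(\ell)}\big).$$

Expansion gives $O(m_0D^q)$ terms with bounded coefficients and frequencies $O(D)$.

Given any $t$, choose for each variable one of its two literals whose factor at $t$ is at least $1/2$, and make that literal false. If the formula is unsatisfiable, this assignment violates a clause. That clause contributes at least $2$, which proves (a).

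For (b), let $a_{ij}$ be the labels of a satisfying assignment, and put $t_i=\sum_{j=1}^s(4a_{ij}+1)B^{j-1}$. Modulo one, $t_i/B^j$ lies in the interval labelled $a_{ij}$, at distance at least $1/B$ from its ends. Every clause then has a factor at most $B^2/(4D)$, so $S(t)\le1$. □

### 5.2. The reduction

**Theorem 5.2.** *Under SETH, $\rho(\gamma)\ge\iota(H(u))$ for every regular point $u$.*

*Proof.* Put $d=\iota(H(u))$; we may assume $d\ge1$. Suppose that [P] can be solved in time $O(\delta^aI^c)$, where $I$ is the input length, $0\le a<d$ and $c\ge1$. Choose a rational $\eta\in(0,1)$ and an integer $b$ such that

$$(a+2c\eta)(1+\eta)(1+2/b)<d.\tag{5.1}$$

Fix any $q$. We show how to decide a $q$-CNF formula with a large number $\nu$ of variables.

Choose a positive semidefinite $Q$ with a $d$-dimensional kernel $E$ such that $L=(H(u)+Q)^{-1}$ is a positive Laplacian. Acuteness is open, so we may move $u$ to a rational regular point while keeping this property. The admissible operators $Q$ then form a nonempty semialgebraic set over the rationals. We may thus take $Q$, and an orthonormal basis $\zeta_1,\dots,\zeta_d$ of $E$, to have algebraic entries. Let $\lambda$ and $\vartheta$ be as in Lemma 4.4.

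*Step 1: matching the production cost.* On a small closed ball about zero in $V$, define

$$G(z)=\gamma(u)+\langle\nabla\gamma(u),z\rangle-\gamma(u+z)+\tfrac12\langle z,Qz\rangle.\tag{5.2}$$

This function is strongly convex, with $G(0)=0$, $\nabla G(0)=0$ and $\nabla^2G(0)=L^{-1}$. Fix an integer $N\ge2(1+\eta)/\eta$. Near zero, in the coordinates $p_1,\dots,p_{k-1}$,

$$G^*(p)=\tfrac12\langle p,Lp\rangle+\sum_{3\le|\alpha|<N}r_\alpha p^\alpha+O(|p|^N),$$

where the $r_\alpha$ are algebraic.

Let $\varsigma(x)$ be the Taylor polynomial of $\arcsin$ of degree $N$, evaluated at $\sin x$. It is a trigonometric polynomial, and $\varsigma(x)=x+O(|x|^{N+1})$. For a rational $\tau>0$, put

$$T_0(p)=\sum_{3\le|\alpha|<N}r_\alpha\prod_i\big(\tau\varsigma(p_i/\tau)\big)^{\alpha_i}.$$

As $\tau\to0$, the coefficients of $T_0$ are $O(\tau^3)$ and its frequencies are $O(1/\tau)$. Fix $\tau$ so that $\|T_0\|_1\le1/2$ and $\|T_0\|_2\le\vartheta/2$.

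The function $F_0(p)=\frac12\langle p,Lp\rangle+T_0(p)$ has all Hessian eigenvalues in $[\lambda/2,2\|L\|]$, and $F_0(p)=G^*(p)+O(|p|^N)$ near zero. For small $z$, the suprema defining $F_0^*(z)$ and $G^{**}(z)$ are both attained where $|p|=O(|z|)$. Consequently,

$$F_0^*(z)=G(z)+O(|z|^N).\tag{5.3}$$

*Step 2: inserting the formula.* Take $S$ from Lemma 5.1. Let $M\ge\nu$ be a polynomial bound on the total number of terms in $S$ and $T_0$, and put $A=M^3$. For a suitable positive integer $R=\nu^{O(1)}$, the sum

$$\tilde S(p)=A\,S\big(\langle\zeta_1,p\rangle/R,\dots,\langle\zeta_d,p\rangle/R\big)$$

satisfies $\|\tilde S\|_1\le1$ and $\|\tilde S\|_2\le\vartheta/2$.

Put $Z=\lceil4k\|L\|\rceil RB^s$. Let $\delta$ be the least integer not below $Z^{1+\eta}$ for which $\delta u$ is integral. Then

$$\delta\le2^{(1+\eta)(1+2/b)\nu/d}\,\nu^{O(1)}.\tag{5.4}$$

Define

$$F_1(p)=\delta^2F_0(p/\delta),\qquad F=F_1-\tilde S.$$

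The trigonometric part of $F$ satisfies the hypotheses of Lemma 4.4. Let $\varphi$ be the value function of the linear network that the lemma provides.

For each $i\le k$, add a node at which factory $i$ supplies $y_i$ units and $\delta u_i$ units are consumed. Join it to port $i$ by an arc with interval $[-Z,Z]$ and unit cost $-\delta(\nabla\gamma(u))_i$. The flows on these arcs are $z=y-\delta u$. For large $\nu$, every $z\in V$ with $\|z\|_\infty\le Z$ satisfies $|z|\le\delta$ and $\delta u+z\in\Delta$.

Use the production cost $\delta^2\gamma(y/\delta)$. By (5.3) and the choice of $N$,

$$F_1^*(z)=\delta^2F_0^*(z/\delta)=\delta^2G(z/\delta)+O(1)$$

for these $z$. By (5.2), the total cost minus the constant $\delta^2\gamma(u)$ is therefore

$$\Psi(z)=F^*(z)-F_1^*(z)+\tfrac12\langle z,Qz\rangle+O(M^2).\tag{5.5}$$

*Step 3: the gap.* If the formula is unsatisfiable, then $F\le F_1-2A$ everywhere. Hence $F^*\ge F_1^*+2A$, and $\min\Psi\ge2A-O(M^2)$.

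If it is satisfiable, take $t$ from Lemma 5.1(b) and put $p^0=R\sum t_i\zeta_i$. Let $z$ minimize $F_1^*(z)-\langle p^0,z\rangle$ over $E$. We have $F_1^*(0)=0$ and $F_1^*(z)\ge|z|^2/(4\|L\|)$. It follows that $|z|\le4\|L\||p^0|\le Z$, so $z$ is feasible.

The point $p=\nabla F_1^*(z)$ has orthogonal projection $p^0$ on $E$, whence $\tilde S(p)\le A$. Strong convexity of $F_1$ and the bound $\|\tilde S\|_1\le1$ now give

$$
\begin{aligned}
F^*(z)&=\sup_{p'}\{\langle p',z\rangle-F_1(p')+\tilde S(p')\}\\
&\le F_1^*(z)+A+\sup_{p'}\Big\{|p'-p|-\frac\lambda4|p'-p|^2\Big\}=F_1^*(z)+A+\frac1\lambda.
\end{aligned}
$$

Since $Qz=0$, we obtain $\min\Psi\le A+O(M^2)$. As $A=M^3$, comparing $\min\Psi$ with $3A/2$ decides the formula.

*Step 4: conversion to [P].* The only real numbers entering the linear network are the costs of the $k$ added arcs and the Taylor coefficients and affine parts in Lemma 4.2. Round them to dyadic rationals with a sufficiently large number $O(\log\delta)$ of digits. This preserves the estimates in Lemma 4.2, and hence (5.5).

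Each rounded number can be computed in time polynomial in $\nu$. Indeed, it is obtained from integers and fixed algebraic constants by elementary functions and by solving the first equation in (4.5), whose right side has derivative at least $1/2$. Constant terms of arc costs are moved into the threshold.

We now apply the standard transformation to a transportation problem [2]. Every node becomes a market. An arc with interval $[l,l']$ becomes a warehouse with supply $l'-l$. When the arc carries $x$ units, its warehouse ships $x-l$ units to the head at the unit cost of the arc, and $l'-x$ units to the tail at no cost. Each factory ships to its own node at no cost.

The demand of a market is the consumption at its node, plus the upper bounds of the outgoing arcs, minus the lower bounds of the incoming arcs. These demands are nonnegative because a feasible flow exists. Add one unit to each demand, together with a private warehouse holding that unit. Total demand exceeds total warehouse supply by exactly $\delta$.

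Give every other route a unit cost $\delta^{O(1)}$ so large that no integral optimal solution uses it. Multiply the objective by the common denominator, absorbing this factor into $K$. Finally, add a constant to all $c_{ij}$ to make them positive; this shifts the objective by a known amount.

The result is an instance of [P] whose length and construction time are $\delta^{2\eta}\nu^{O(1)}$. The formula is thus decided in time $\delta^{a+2c\eta}\nu^{O(1)}$. By (5.1) and (5.4), this is at most $2^{(1-\varepsilon)\nu}\nu^{O(1)}$ for some $\varepsilon>0$ independent of $q$, contrary to SETH. □

The same proof shows that enumeration has the optimal exponent for the flow problem discussed in [4].

**Corollary 5.3.** *Fix $d\ge1$. Consider minimum cost flow problems with integral bounds of absolute value at most $U$, in which $d$ arcs have concave quadratic costs and the others have linear costs. Under SETH, for no $a<d$ can they be solved in time $U^a$ times a polynomial in the input length.*

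*Proof.* In Steps 2 and 3 take $k=2d$, $T_0=0$ and $E=\{z\mid z_{2i}=-z_{2i-1},\ i\le d\}$, and let $L$ be the identity. In place of the factories, add an arc from port $2i$ to port $2i-1$ with interval $[-Z,Z]$ and cost $-x^2$, for each $i\le d$.

These arcs force $z\in E$ and together cost $-|z|^2/2=-F_1^*(z)$. Hence Step 3 gives the same gap. Round the costs as in Step 4, and note that $U=O(\delta)$. □

## 6. Determination of the exponent

### 6.1. Two geometric lemmas

Part (b) of the next lemma is a variant of Reiersøl's theorem in factor analysis; see [11, Theorems 2 and 6]. We give a direct proof.

**Lemma 6.1.** *Let $H$ be positive semidefinite.*

(a) *If $H\ne0$, then $\iota(H)\ge1$.*

(b) *If three edges satisfy $\langle b_1,Hb_2\rangle\langle b_2,Hb_3\rangle\langle b_3,Hb_1\rangle<0$, then $\iota(H)\ge2$.*

*Proof.* Let $L_w$ have weights $w$, and put $C_w=H^{1/2}L_wH^{1/2}$. For $w>0$, this operator has the same eigenvalues as $L_w^{1/2}HL_w^{1/2}$. Suppose the largest, $\mu>0$, has multiplicity $d$. Then $Q=\mu L_w^{-1}-H$ is positive semidefinite with a $d$-dimensional kernel, and $H+Q$ is acute. This proves (a).

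For (b), put $v_i=H^{1/2}b_i$. Change signs so that $\langle v_1,v_2\rangle$, $\langle v_2,v_3\rangle$ and $\langle v_3,-v_1\rangle$ are positive. Move a unit weight linearly from $b_1$ to $b_2$, then to $b_3$, and back to $b_1$.

On the first segment, $C_w=(1-s)v_1v_1^T+sv_2v_2^T$. Perron's theorem, applied to the weighted Gram matrix, shows that the largest eigenvalue is simple and has an eigenvector in the cone of $v_1$ and $v_2$. The same argument applies to the other two segments. Along the loop, this eigenvector passes continuously through the directions of $v_1,v_2,v_3,-v_1$.

The reversal of sign persists when a small positive number is added to all weights. The set $\{w>0\}$ is simply connected. If the largest eigenvalue were simple throughout it, a unit eigenvector could be chosen continuously there, which the reversal rules out. Hence its multiplicity is at least two for some $w>0$. □

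**Lemma 6.2.** *Let $H$ be positive definite.*

(a) *If $H^{-1}$ has a negative weight, some vector is forbidden for $H$.*

(b) *If $H$ is aligned, all nonzero vectors of some hyperplane in $V$ are forbidden for $H$.*

*Proof.* (a) Let $w_{ij}<0$. Let $p$ be the orthogonal projection of $\mathbf e_i-\varepsilon\mathbf e_j$ on $V$, and put $z=H^{-1}p$. For small $\varepsilon>0$,

$$z_j=\sum_{l\ne j}w_{jl}(p_j-p_l)=-w_{ij}+O(\varepsilon)>0,$$

while $p_j<p_l$ for all $l\ne j$. Every routing of $z$ has some $t_{jl}>0$. Its part $v=t_{jl}(\mathbf e_j-\mathbf e_l)$ satisfies $\langle v,H(z-v)\rangle\le t_{jl}(p_j-p_l)<0$.

(b) Fix a chosen edge $b_0$, and let $z\ne0$ satisfy $\langle z,Hb_0\rangle=0$. Every routing of $z$ must use both a chosen edge and the negative of a chosen edge. Let $v$ be its part consisting of all terms on chosen edges. Then $v$ and $v-z$ are nontrivial nonnegative combinations of chosen edges. Hence $\langle v,H(z-v)\rangle<0$. □

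### 6.2. Proofs of the main results

*Proof of Theorem 2.1.* Suppose $H$ vanishes at every regular point. Then $\gamma$ is affine on each of the finitely many components of the regular set. By concavity and continuity, $\gamma$ is the minimum of these affine functions. Conversely, $H$ vanishes at the regular points of a piecewise affine $\gamma$.

In this case [P] splits into a fixed number of linear flow problems with costs in a fixed real number field. A strongly polynomial algorithm [2] solves them, which proves (a).

Otherwise $H(u)\ne0$ at some regular point, and Lemma 6.1(a) and Theorem 5.2 give $\rho(\gamma)\ge1$. Together with Theorem 3.2, this proves (b). If $H(u)$ is acute, the choice $Q=0$ shows that its index is two. Theorem 5.2 and enumeration then prove (c). □

*Proof of Theorem 2.2.* (a) An acute operator has index $k-1$, so Theorem 5.2 matches enumeration. A strictly concave semialgebraic function of one variable has a negative second derivative outside a finite set. The separable case therefore follows from Section 2.2.

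(b) If $H$ is not acute, general position implies that $H^{-1}$ has a negative weight. Lemma 6.2(a) and Theorem 3.3 give $\rho(\gamma)\le k-2$.

If $H$ is aligned, Lemma 6.2(b) and Theorem 3.3 give $\rho(\gamma)\le1$. Equality follows from Lemma 6.1(a) and Theorem 5.2.

If $H$ is not aligned, fix an edge $b_1$. From each pair $\pm b$, choose the edge with $\langle b,Hb_1\rangle>0$. Two chosen edges $b_2,b_3$ must have $\langle b_2,Hb_3\rangle<0$. Lemma 6.1(b) and Theorem 5.2 give $\rho(\gamma)\ge2$.

(c) Choose a $d$-dimensional subspace $E\subseteq V$ that is orthogonal to no edge. Let $W$ be its orthogonal complement in $V$. Let $H_0$ and $Q$ be the orthogonal projections on $E$ and $W$, respectively.

Take a nonzero $z\in W$ and any routing of it. Any nonzero term $v=t_{ij}(\mathbf e_i-\mathbf e_j)$ satisfies

$$\langle v,H_0(z-v)\rangle=-|H_0v|^2<0.$$

By upper semicontinuity and compactness, all nonzero vectors of $W$ remain forbidden for every $H$ near $H_0$.

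Moreover, $H_0+Q$ is the identity, so $H+Q$ is acute for $H$ near $H_0$. Theorems 3.3 and 5.2 give $\rho(\gamma)=d$ for the rational quadratics whose operator $H$ is positive definite and near $H_0$. The positive definite operators near $H_0$ form a nonempty open set. □

**Example 6.1.** Assume SETH. For three factories, the cost $\sum_{i=1}^310^i\sqrt{u_i}$ of [9] has exponent two. The cost

$$\sqrt{u_1+2u_2+3u_3}+\sqrt{u_1+3u_2+4u_3}$$

describes two raw materials bought with quantity discounts. Its Hessian also has full rank on $V$. However, $\sigma_2<0$ everywhere, so its exponent is one.

For any $k\ge3$, put $U_j=u_1+\dots+u_j$. The strictly concave cost

$$-\sum_{j<k}U_j^2-\Big(\sum_{j<k}U_j\Big)^2$$

is aligned, as the choice of $\mathbf e_i-\mathbf e_j$ for $i<j$ shows. By Lemmas 6.1(a) and 6.2(b) and Theorems 3.3 and 5.2, its exponent is one. The cost $-\sum u_i^2$ has the same rank and exponent $k-1$. □

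**Remark.** Theorem 2.2(b) does not determine the exponent in its intermediate case when $k\ge5$. For $k\ge4$ we have also not classified all costs outside general position, or all nonquadratic costs. We do not know whether $\rho(\gamma)$ always equals the largest index of $H(u)$ over the regular points, as it does under SETH for three factories.
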